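\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\wphi}{\widetilde\varphi}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\title{The breakdown point of robust inference under quadratic penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameters of ODE and PDE models are often fitted by pairing a robust data loss with a quadratic penalty on the model residual, and then minimizing out the state. The curvature of the resulting problem is known to be bounded independently of the penalty parameter $\lambda$. We show that its resistance to outliers depends strongly on $\lambda$. We determine, up to constants, how many of $N$ measurements must be corrupted to displace the global minimizer. For the Huber loss and fixed $\lambda$, this is a vanishing fraction: $N^{1/3}$ or $N^{1/5}$ for an oscillator, and $N^{3/7}$ or $N^{1/2}$ for the Helmholtz equation in two or three dimensions. The last two exponents come from Fourier restriction theory. Student's t loss tolerates on the order of $N/\log N$ outliers. We give the full dependence on $\lambda$, and show that a small fraction of randomly placed outliers remains harmless in dynamic inference.
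\end{abstract}

\section{Introduction}

This paper concerns parameter estimates obtained by solving
\begin{equation}\label{eq:main}
\min_{u\in U,\;y}~\varphi(u,y;z):=\rho(Hy-z)+\frac{\lambda}{2}\|A(u)y-q\|^2 .
\end{equation}
The vector $z$ collects $N$ measurements of the state $y$. The equation $A(u)y=q$ is a discretized ODE or PDE with unknown parameter $u$, and $\rho$ is a loss that is applied entrywise and summed. Models are relaxed in this way in generalized profiling \cite{RHCC} and its robust version \cite{CWX}, in PDE constrained inversion \cite{vLH}, and in physics-informed learning from corrupted data \cite{Peng}.

Aravkin, Drusvyatskiy and van Leeuwen \cite{ADL} study the \emph{reduced function}
\[
\wphi(u;z):=\min_y\,\varphi(u,y;z).
\]
For smooth convex losses, they bound its Hessian independently of $\lambda$. They also use the Huber loss in \eqref{eq:main} to recover the frequency and damping of an oscillator from a record with $10\%$ outliers. The computational behavior of the method thus depends little on $\lambda$. We ask whether the same is true of its robustness: \emph{how many measurements can be corrupted before the estimate of $u$ is lost?}

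The Huber loss has a bounded derivative and the oscillator has two unknown parameters, so one might expect a fixed fraction of $N$. A rough calculation suggests otherwise. An undamped model can produce a pulse of length $k$ and height $t$ at a penalty of order $\lambda t^2/k$. If $k$ outliers follow that pulse, fitting them lowers the Huber loss by about $tk$. The best $t$ yields a net gain of order $k^3/\lambda$, while misfitting all the clean data costs only $O(N)$. A burst of length $(\lambda N)^{1/3}$ should therefore outweigh the rest of the record.

We prove that such pulses, suitably shaped, are the worst possible corruption up to constants. Let $k^*$ be the least number of outliers that can move a global minimizer out of a fixed neighborhood of the true parameter. Under the assumptions of Section~\ref{sec:theory}, the order of $k^*$ is as follows.
\[
\renewcommand{\arraystretch}{1.7}
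\begin{array}{l|c|c}
 & \text{Huber loss} & \text{Student's t loss}\\ \hline
\text{Linear dynamics} & \min\{N,\ (\lambda N)^{1/(2m+1)}\} & N/\log(2+N^{2m}/\lambda)\\
\text{Helmholtz, dimension } d & \min\{N,\ (\lambda N)^{\frac{d+1}{d+5}}+\lambda N\eta_0^2\} & N/\log(2+\eta_0^{-2}/\lambda)
\end{array}
\]
Here $m$ is the largest multiplicity of an eigenvalue on the unit circle among the candidate models, and $\eta_0$ is the smallest attenuation among them. The exponents are set by the least damped \emph{candidate}, even though the true system is damped. In all four cases, a fixed fraction of outliers is tolerated exactly when $\lambda\gtrsim\max_u\|HA(u)^{-1}\|^2$. This is the scale that separates large from small penalties in \cite{vLH}, taken at its worst over $U$. Small penalties, which were observed there to help with local minima, therefore come at a cost in robustness.

Our $k^*$ is a finite-sample breakdown number \cite{DH} with a prescribed tolerance; compare \cite{SR,KA}. For $\ell_1$ regression, breakdown is governed by how much of the $\ell_1$ norm of a fitted vector can sit on a few entries \cite{HJKP}. We use a quantitative form of this condition, modeled on the robust null space property \cite{FR}. The closest results for relaxed dynamics concern the state of a \emph{known} system. Kircher et al.\ \cite{KBBB} bound the error of estimators such as \eqref{eq:main} through a related resilience index. Chen et al.\ \cite{CKMY} handle randomly placed outliers by a sum-of-squares method, and note that Huber-type methods lack strong guarantees. They also prove impossibility results when the adversary chooses the corrupted times. The failure found here is due to the estimator rather than to a lack of information, since it disappears for large $\lambda$. To our knowledge, the order of $k^*$ had not been determined in any of the cases above.

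Section~\ref{sec:theory} reduces the computation of $k^*$ to a localization property of $A(\cdot)$. Section~\ref{sec:ill} establishes that property for linear dynamics and for the Helmholtz equation, and treats randomly placed outliers.

\section{Theory}\label{sec:theory}

We assume that $U$ is compact, that $A_u:=A(u)$ is invertible and continuous in $u$, and that $\lambda\ge1$. Vectors may be real or complex. We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to an index set $S$, and $\rho(x)=\sum_i\rho(|x_i|)$.

A loss is of \emph{Huber type} if it is nondecreasing, $1$-Lipschitz, vanishes exactly at $0$, and satisfies $\rho(t)\ge t-1$. Examples are $t$, $\sqrt{1+t^2}-1$, and the Huber function with threshold one. Other thresholds are reached by rescaling $y$, $z$ and $q$. The \emph{Student loss} is $\rho(t)=\log(1+t^2)$, which is also $1$-Lipschitz.

Fix clean data $z^*$ and a set $V\subsetneq U$ of acceptable estimates. Call $S\subseteq\{1,\dots,N\}$ \emph{harmful} if, for some $z$ that agrees with $z^*$ outside $S$, the function $\wphi(\cdot;z)$ has a global minimizer outside $V$. Otherwise $S$ is \emph{harmless}. Define
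\[
k^*:=\min\{|S|: S\text{ is harmful}\}.
\]
Replacing $z^*$ by the exact output of some $u\notin V$ shows that $k^*\le N$.

We make three assumptions, with constants $B\ge1$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[(A1)] $\|z^*\|\le B\sqrt N$, and for each $u\in U$ there is a state $b_u$ with $\|Hb_u\|\le B\sqrt N$ and $\|A_ub_u-q\|\le B\sqrt{N/\lambda}$.
\item[(A2)] $\|HA_u^{-1}\|\le B$ for all $u\in V$.
\item[(A3)] Some $u_*\in V$ satisfies $\wphi(u;z^*)\ge\wphi(u_*;z^*)+\delta N$ for all $u\in U\setminus V$.
\end{enumerate}
In (A1) one can take $b_u=0$ when $\lambda$ is bounded and $\|q\|=O(\sqrt N)$. When the exact outputs have bounded mean square, $b_u=A_u^{-1}q$ works for every $\lambda$. Assumption (A2) says that acceptable models are damped, and (A3) says that the clean data identify the parameter. Noise is allowed: adding a vector of norm at most $\delta\sqrt N/4$ to $z^*$ changes $\wphi$ by at most $\delta N/4$, so the assumptions persist with $B+1$ and $\delta/2$.

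The letters $c,C$ and the symbol $\asymp$ refer to positive constants that may depend on $B$, $\delta$ and the fixed model data, but never on $N$, $\lambda$, $u$ or $S$.

Throughout this section, $z$ agrees with $z^*$ outside $S$. The shifted function
\[
\Psi(u;z):=\wphi(u;z)-\rho(z)+\rho(z^*)
\]
has the same minimizers as $\wphi(\cdot;z)$. We will use two estimates repeatedly:
\begin{align}
|\rho(x-z)-\rho(z)+\rho(z^*)-\rho(x-z^*)|&\le2\|x_S\|_1,\label{eq:lip}\\
0\le\wphi(u;z^*)\le\varphi(u,b_u;z^*)&\le3B^2N.\label{eq:crude}
\end{align}
Both follow from the Lipschitz property of $\rho$, the second together with (A1). We first check that a few outliers cannot make an acceptable model look much worse.

\begin{lemma}[Upper bound on $V$]\label{lem:upper}
For either kind of loss and any $u\in V$,
\[
\Psi(u;z)\le\wphi(u;z^*)+10B^2\sqrt{|S|N}.
\]
\end{lemma}
\begin{proof}
Let $y$ minimize $\varphi(u,\cdot\,;z^*)$. By \eqref{eq:crude} we have $\|A_uy-q\|\le B\sqrt{6N}$, so $\|A_u(y-b_u)\|\le4B\sqrt N$. Then (A1) and (A2) give $\|Hy\|\le5B^2\sqrt N$. Apply \eqref{eq:lip} with $x=Hy$, followed by Cauchy--Schwarz.
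\end{proof}

The danger is that outliers make a wrong model look much better. To measure this, define for $\theta\in(0,1]$ the \emph{gain}
\[
\gamma_u(S,\theta):=\max\big\{2\|(Hy)_S\|_1-\theta\|Hy\|_1:\ \|A_uy\|\le1\big\}.
\]
By homogeneity, it is the least $\gamma\ge0$ such that
\begin{equation}\label{eq:nsp}
2\|(Hy)_S\|_1\le\theta\|Hy\|_1+\gamma\|A_uy\|\qquad\text{for all }y.
\end{equation}

\begin{lemma}[Lower bound on $U$]\label{lem:lower}
For a loss of Huber type, any $u\in U$ and any $\theta\in(0,1]$,
\[
\Psi(u;z)\ge\wphi(u;z^*)-7\theta B^2N-2B\sqrt{|S|N}-\frac{\gamma_u(S,\theta)^2}{\theta\lambda}.
\]
\end{lemma}
\begin{proof}
Fix $y$, and put $r=\|A_uy-q\|$ and $\gamma=\gamma_u(S,\theta)$. Since $\rho(t)\ge t-1$,
\[
\|H(y-b_u)\|_1\le\rho(Hy-z^*)+3BN.
\]
Applying \eqref{eq:nsp} to $y-b_u$ gives
\[
2\|(Hy)_S\|_1\le2B\sqrt{|S|N}+\theta\rho(Hy-z^*)+3\theta BN+\gamma r+\gamma B\sqrt{N/\lambda}.
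\]
Use $\gamma s\le\frac{\theta\lambda}{2}s^2+\frac{\gamma^2}{2\theta\lambda}$ on each of the last two terms. This yields
\[
2\|(Hy)_S\|_1\le\theta\varphi(u,y;z^*)+4\theta B^2N+2B\sqrt{|S|N}+\frac{\gamma^2}{\theta\lambda}.
\]
Insert this in \eqref{eq:lip}, minimize over $y$, and bound $\theta\wphi(u;z^*)$ by \eqref{eq:crude}.
\end{proof}

We can now show that breakdown occurs when the squared gain reaches the order of $\lambda N$.

\begin{theorem}[Harmless and harmful sets]\label{thm:sets}
Assume (A1)--(A3), let $\rho$ be of Huber type, and put $\theta_0=\delta/(28B^2)$.
\begin{enumerate}
\item[(a)] If $|S|\le\big(\frac{\delta}{48B^2}\big)^2N$ and $\gamma_u(S,\theta_0)^2\le\frac14\theta_0\delta\lambda N$ for all $u\in U$, then $S$ is harmless.
\item[(b)] If $\gamma_u(S,1)^2\ge60B^2\lambda N$ for some $u\in U$, then some corruption of $S$ moves every global minimizer out of $V$.
\end{enumerate}
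\end{theorem}
\begin{proof}
(a) For $u\notin V$, the two lemmas and (A3) give
\[
\Psi(u;z)-\Psi(u_*;z)\ge\delta N-7\theta_0B^2N-12B^2\sqrt{|S|N}-\frac{\gamma_u(S,\theta_0)^2}{\theta_0\lambda}\ge\frac{\delta N}{4}.
\]

(b) Let $h$ attain $\gamma=\gamma_u(S,1)$ and put $v=Hh$. Then $\|A_uh\|\le1$ and $\|v_S\|_1-\|v_{S^c}\|_1=\gamma$. For $t>0$ and any $R\ge t\|v\|_\infty$, set
\begin{equation}\label{eq:attack}
y=b_u+th,\qquad z_i=R\sgn(v_i)\quad(i\in S),
\end{equation}
where $\sgn(v_i)=v_i/|v_i|$ and $\sgn(0)=1$. Consider the $i$th term of $\rho(Hy-z)-\rho(z)+\rho(z^*)$. For $i\in S$ it is at most $|(Hb_u)_i|+(R-t|v_i|)-(R-1)+|z_i^*|$. For $i\notin S$ it is at most $|(Hb_u)_i|+t|v_i|+|z_i^*|$. Hence
\begin{equation}\label{eq:saving}
\rho(Hy-z)-\rho(z)+\rho(z^*)\le3BN-t\big(\|v_S\|_1-\|v_{S^c}\|_1\big).
\end{equation}
The penalty term is at most $\lambda t^2+B^2N$. Taking $t=\gamma/(2\lambda)$, we find
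\[
\Psi(u;z)\le4B^2N-\gamma^2/(4\lambda)\le-11B^2N.
\]
For $u'\in V$, assumption (A2) gives $\gamma_{u'}(S,1)\le B\sqrt N$. Lemma~\ref{lem:lower} with $\theta=1$ then shows that
\begin{equation}\label{eq:floor}
\Psi(u';z)\ge-10B^2N\qquad(u'\in V).
\end{equation}
Thus no point of $V$ is a global minimizer.
\end{proof}

\subsection{The order of the breakdown number}

The gain depends on how much the model can amplify a residual into an output confined to $k$ measurements. Let $P$ be a positive, continuous, nondecreasing function on $(0,\infty)$ with $P(1)=1$. We say that the model has \emph{profile} $P$ if the following hold, with fixed positive constants $C_\theta,C,c_0,k_0,\alpha$.
\begin{enumerate}
\item[(P1)] $\gamma_u(S,\theta)\le C_\theta\sqrt k\,P(k)$ for all $u\in U$, $\theta\in(0,1]$ and $|S|=k\geq1$.
\item[(P2)] For each integer $k\in[k_0,N]$ there are $u\in U$ and a state $h$ with $\|A_uh\|\le C\sqrt k/P(k)$, such that $Hh$ has at most $k$ nonzero entries and at least $c_0k$ entries of modulus at least one. We call $h$ a \emph{packet}.
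\item[(P3)] $\|HA_u^{-1}\|\le CP(N)$ for all $u\in U$, and $P(k)\ge(k/N)^\alpha P(N)$ for $1\le k\le N$.
\end{enumerate}

\begin{theorem}[Breakdown number]\label{thm:main}
Assume (A1)--(A3), and let the model have profile $P$. Define $\bar k$ by $\bar kP(\bar k)^2=\lambda N$. Then
\[
k^*\asymp\min\{N,\bar k\}\ \text{ for losses of Huber type},\qquad
k^*\asymp\frac{N}{\log(2+P(N)^2/\lambda)}\ \text{ for the Student loss}.
\]
\end{theorem}
\begin{proof}
\emph{Huber type.} Suppose $|S|\le c\min\{N,\bar k\}$ with $c\le1$. By (P1) and monotonicity of $P$, we have $\gamma_u(S,\theta_0)^2\le C_{\theta_0}^2c\lambda N$. Theorem~\ref{thm:sets}(a) applies when $c$ is small.

Conversely, let $k=\lceil K\bar k\rceil$ with $K$ large. Since $\bar k\ge1$, we have $k\ge k_0$. If $k>N$, the bound $k^*\le N$ suffices. Otherwise, the support $S$ of the output of a packet satisfies $\gamma_u(S,1)^2\ge ckP(k)^2\ge cK\lambda N$, and Theorem~\ref{thm:sets}(b) applies.

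\emph{Student loss, lower bound.} Put $\Lambda=P(N)^2/\lambda$, and let $1\le k=|S|\le N/2$. Fix $u$ and $y$, and write $x=Hy$ and $F=\varphi(u,y;z^*)$. By (A1) and (P3),
\[
\|x\|^2\le C(1+\Lambda)(N+F).
\]
For scalars, $\rho(a+b)\le\rho(a)+\rho(b)+\log2$. Therefore the left side of \eqref{eq:lip} is at most
\[
2\sum_{i\in S}\log(2+2|x_i|^2)\le2k\log\Big(2+\frac{2\|x\|^2}{k}\Big)\le2k\log\frac{C(1+\Lambda)N}{k}+\frac{2k}{N}F,
\]
where we used concavity and $\log(1+F/N)\le F/N$. Minimizing over $y$ and using \eqref{eq:crude}, we obtain
\[
\Psi(u;z)\ge\wphi(u;z^*)-6B^2k-2k\log\frac{C(1+\Lambda)N}{k}.
\]
If $k\le cN/\log(2+\Lambda)$ with $c$ small, these error terms and the one in Lemma~\ref{lem:upper} sum to less than $\delta N$. By (A3), $S$ is harmless.

\emph{Student loss, upper bound.} We choose a large constant $K$, and then a large constant $\Lambda_0$. For $\Lambda\le\Lambda_0$, the bound $k^*\le N$ suffices. Otherwise let $k=\lceil KN/\log\Lambda\rceil$. By (P3), $\Lambda\le N^{2\alpha}$, so $KN/\log\Lambda\ge K/(2\alpha)$. Hence $k_0\le k\le2KN/\log\Lambda\le N$. Take $u$ and $h$ from (P2), and set
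\[
t=P(k)\sqrt{N/(\lambda k)},\qquad z=z^*+tHh.
\]
The state $b_u+th$ shows that $\wphi(u;z)\le C_1N$, with $C_1$ independent of $K$. Moreover, $P(k)^2/\lambda\ge\Lambda/(\log\Lambda)^{2\alpha}\ge\sqrt\Lambda$, so $t\ge\Lambda^{1/4}\sqrt{N/k}$.

Suppose that $\varphi(u',y';z)\le C_1N$ for some $u'\in V$ and some $y'$. As in Lemma~\ref{lem:upper}, this implies $\|Hy'-z^*\|\le C\sqrt N$. All but at most $c_0k/2$ entries of $Hy'-z^*$ are therefore bounded by $C\sqrt{N/k}\le t/2$. It follows that at least $c_0k/2$ entries of $Hy'-z$ have modulus at least $t/2$, and so
\[
\varphi(u',y';z)\ge\frac{c_0k}{2}\log\Big(1+\frac{\sqrt\Lambda}{4}\Big)\ge\frac{c_0KN}{8}.
\]
For $K>8C_1/c_0$ this is a contradiction. Thus $V$ contains no global minimizer.
\end{proof}

For $N\ge k_0$, conditions (P2) and (P3) give $P(N)\asymp\max_u\|HA_u^{-1}\|$. For both kinds of loss, it follows that $k^*\asymp N$ exactly when $\lambda\gtrsim\max_u\|HA_u^{-1}\|^2$.

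\section{Illustrations}\label{sec:ill}

We now compute the profile of two model classes. Both computations use the same bump. Fix a smooth $\psi\colon\RR\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$. For an integer $\ell\ge1$, put $\psi_\ell(j)=\psi((j-\frac12)/\ell)$. This sequence vanishes outside $\{1,\dots,\ell\}$, equals one on at least $\ell/3$ indices, and has $i$th differences of size $O(\ell^{-i})$.

\subsection{Dynamic inference}

Let $y=(y_1,\dots,y_N)$ with $y_j\in\RR^n$ and $y_0=0$, and set
\[
(A_uy)_j=y_j-G_uy_{j-1},\qquad(Hy)_j=\nu^Ty_j.
\]
The initial state and the forcing are stored in $q$. We assume that $G_u$ is continuous in $u$, has spectral radius at most one, and that $(\nu^T,G_u)$ is observable for each $u\in U$. Let $m$ be the largest algebraic multiplicity of an eigenvalue of modulus one among the matrices $G_u$, and suppose that $m\ge1$.

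The next lemma predicts an output from its recent past. It needs no separation between the eigenvalues. Filters that reproduce exponential polynomials are used in a similar way in \cite{GN}.

\begin{lemma}[Local output bound]\label{lem:filter}
Let $x=Hy$ and $w=A_uy$, extended by zero to indices $j\le0$. For $j\le N$ and any integer $\ell\ge1$, the window $I=[j-n\ell,j]$ satisfies
\[
|x_j|\le\frac{2^n}{\ell}\|x_I\|_1+C\ell^{m-1/2}\|w_I\|.
\]
\end{lemma}
\begin{proof}
Let $\zeta$ act as the backward shift, and write $a_u(\zeta)=\det(\mathrm I-\zeta G_u)=\prod_{i=1}^n(1-\mu_i\zeta)$. Then
\begin{equation}\label{eq:arx}
a_u(\zeta)x=\nu^T\adj(\mathrm I-\zeta G_u)\,w.
\end{equation}
Define the polynomials $\tau_i(\zeta)=\sum_{s=0}^{\ell-1}(1-s/\ell)(\mu_i\zeta)^s$. They satisfy
\[
(1-\mu_i\zeta)\tau_i(\zeta)=1-\frac1\ell\sum_{s=1}^\ell(\mu_i\zeta)^s.
\]
With $\tau=\prod_i\tau_i$, write $\tau a_u=1-f$. Expanding the product expresses $f$ as a signed sum of $2^n-1$ products of averaging polynomials. Each averaging polynomial has coefficients bounded by $1/\ell$, with absolute sum at most one. Hence the coefficients of $f$ are bounded by $2^n/\ell$. By \eqref{eq:arx},
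\begin{equation}\label{eq:repr}
x=f(\zeta)x+\tau(\zeta)\,\nu^T\adj(\mathrm I-\zeta G_u)\,w,
\end{equation}
and both filters have degree at most $n\ell$.

Now regard $\zeta$ as a point of the unit circle, equipped with normalized measure. There $|\tau_i|\le\min\{\ell,2/|1-\mu_i\zeta|\}$ and $\|\tau_i\|_{L^2}\le\sqrt\ell$. There is $c>0$ such that, for all $u$ and $\zeta$, at most $m$ of the numbers $|1-\mu_i\zeta|$ are smaller than $c$. Otherwise, compactness would produce an eigenvalue of modulus one with multiplicity greater than $m$. Consequently $|\tau|\le C\ell^{m-1}\sum_i|\tau_i|$, and $\|\tau\|_{L^2}\le C\ell^{m-1/2}$.

The adjugate is uniformly bounded. By Parseval's identity, the coefficients of the second filter in \eqref{eq:repr} have Euclidean norm at most $C\ell^{m-1/2}$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{theorem}[Linear dynamics]\label{thm:ode}
The model has profile $P(k)=k^m$. Hence, under (A1)--(A3),
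\[
k^*\asymp\min\{N,(\lambda N)^{1/(2m+1)}\}\ \text{ (Huber type)},\qquad
k^*\asymp\frac{N}{\log(2+N^{2m}/\lambda)}\ \text{ (Student)}.
\]
\end{theorem}
\begin{proof}
Summing Lemma~\ref{lem:filter} over $j\in S$ with $\ell=\lceil2^{n+1}|S|/\theta\rceil$ gives (P1). Taking $\ell=2^{n+1}N$ gives $\|x\|_\infty\le\frac12\|x\|_\infty+CN^{m-1/2}\|w\|$, which implies (P3) with $\alpha=m$.

For (P2), choose $u$ such that $G_u$ has an eigenvalue $\mu$ of modulus one and multiplicity $m$. By observability, $\nu^T$ annihilates no eigenvector, so $\mu$ has a single Jordan chain. Scale it so that
\[
G_uv_i=\mu(v_i+v_{i-1})\quad(0\le i<m),\qquad v_{-1}=0,\qquad\nu^Tv_0=1.
\]
Subtracting multiples of shifted copies of the chain, we may also arrange that $\nu^Tv_i=0$ for $i\ge1$.

For $k\ge2m$, let $\phi_j=\psi_{k-m+1}(j-m+1)$, and let $D$ denote the forward difference. Define
\[
h_j=\mu^j\sum_{i=0}^{m-1}(D^i\phi)_j\,v_i .
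\]
Then $h_0=0$, and direct substitution gives
\begin{equation}\label{eq:packet}
\nu^Th_j=\mu^j\phi_j,\qquad h_{j+1}-G_uh_j=\mu^{j+1}(D^m\phi)_j\,v_{m-1}.
\end{equation}
The residual has at most $k+1$ nonzero blocks, each of size $O(k^{-m})$. The output is supported in $\{1,\dots,k\}$ and has modulus one on at least $k/6$ indices. Hence $\sqrt2\operatorname{Re}h$ or $\sqrt2\operatorname{Im}h$ is a real packet.
\end{proof}

\subsubsection{The oscillator}
The example in \cite{ADL} has true parameter $u_*=(2,0.1)$ and
\[
G_u=\begin{bmatrix}1-2\Delta t\,u_1u_2&-\Delta t\,u_1^2\\ \Delta t&1\end{bmatrix},\qquad
\nu=\begin{bmatrix}0\\1\end{bmatrix},\qquad
q_{j+1}=\begin{bmatrix}\Delta t\sin(\omega j\Delta t)\\0\end{bmatrix}\quad(j\ge1).
\]
Fix the initial state $q_1$, a step $0<\Delta t<0.1$, and a frequency with $0<\omega\Delta t<\pi$. For some $\underline u\in[0,2)$, take
\[
U=\{u:\ \underline u\le u_1\le3,\ \ \Delta t\,u_1/2\le u_2\le1\}.
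\]
The eigenvalues are $1+\Delta t\,u_1(-u_2\pm i\sqrt{1-u_2^2})$, with squared modulus $1-2\Delta t\,u_1u_2+\Delta t^2u_1^2\le1$. Thus $m=1$ if $\underline u>0$, and $m=2$ if $\underline u=0$.

Let $z^*$ be the exact output at $u_*$, and let $V$ be a small open ball around $u_*$. The powers $G_u^j$ decay exponentially, uniformly on $V$, which gives (A2). For bounded $\lambda$, (A1) holds with $b_u=0$. It holds for all $\lambda$ if $\underline u>0$ and $e^{i\omega\Delta t}$ is not an eigenvalue of any $G_u$. In that case the steady states are uniformly bounded. So are the powers $G_u^j$, because the two eigenvalues are either well separated or well inside the unit disk.

To check (A3), note that the entries of $\nu^T\adj(\mathrm I-\zeta G_u)q$ with index $j\ge3$ do not depend on $u$. At those indices, \eqref{eq:arx} gives, for every $y$,
\[
(a_u-a_{u_*})(\zeta)z^*=-a_u(\zeta)(Hy-z^*)+\nu^T\adj(\mathrm I-\zeta G_u)(A_uy-q).
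\]
Here $a_u(\zeta)=(1-\zeta)^2+2\Delta t\,u_1u_2\,\zeta(1-\zeta)+\Delta t^2u_1^2\zeta^2$. At $\zeta=e^{-i\omega\Delta t}$, the numbers $\zeta(1-\zeta)$ and $\zeta^2$ are linearly independent over $\RR$. So $|a_u-a_{u_*}|$ is bounded below there, uniformly over $U\setminus V$.

Since $z^*$ converges exponentially to a nonzero sinusoid, the left side has modulus at least $c$ on at least $N/3$ indices when $N$ is large. Within two steps of each such index, $Hy-z^*$ or $A_uy-q$ has an entry bounded away from zero. Hence $\wphi(u;z^*)\ge\delta N$, while $\wphi(u_*;z^*)=0$.

For fixed $\lambda$, the Huber estimate therefore has $k^*\asymp N^{1/3}$ if $\underline u>0$, and $k^*\asymp N^{1/5}$ if $\underline u=0$. In the second case $\mu=1$, so the output in \eqref{eq:packet} is nonnegative and the outliers in \eqref{eq:attack} are all equal. \emph{A sensor stuck at a sufficiently large value for $CN^{1/5}$ consecutive samples ruins the estimate.}

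\subsubsection{Stiffer penalties}
Faster growth of the penalty does not restore a positive breakdown fraction. Even a hard tolerance on each residual fails.

\begin{corollary}
Let $\rho$ be of Huber type. Assume (A2), and (A1) with $b_u=A_u^{-1}q$. Replace the penalty in \eqref{eq:main} by $\sum_jQ(\|(A_uy-q)_j\|)$, where $Q$ is fixed, may take the value $+\infty$, and satisfies $Q(0)=0$, $Q(t)\ge t^2/2$, and $Q\le1$ near zero. For large $N$, a set of $O(N^{1/(m+1)})$ outliers can exclude every point of $V$ from being a global minimizer.
\end{corollary}
\begin{proof}
The new objective dominates \eqref{eq:main} with $\lambda=1$, so \eqref{eq:floor} still holds. Use \eqref{eq:attack} with the real packet from \eqref{eq:packet}, with $S=\{1,\dots,k\}$, and with $t=ck^m$. For small $c$, the penalty is at most $k+1$. By \eqref{eq:saving}, the shifted objective is at most $3BN-c'k^{m+1}+k+1$. This is below $-10B^2N$ once $k\ge CN^{1/(m+1)}$.
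\end{proof}

\subsubsection{Scattered outliers}
The harmful sets above are bursts. Outliers placed at random behave differently, even when their values are chosen by an adversary. This is consistent with the successful experiment in \cite{ADL}.

\begin{theorem}[Random locations]\label{thm:random}
Let $\rho$ be of Huber type, and let $S_\infty$ contain each integer independently with probability $\epsilon$. There is $\epsilon_0>0$, depending only on $B$, $\delta$ and the model, with the following property. If $\epsilon\le\epsilon_0$, then almost surely, for all large $N$, the set $S=S_\infty\cap[1,N]$ is harmless for every $\lambda\ge1$ for which (A1)--(A3) hold.
\end{theorem}
\begin{proof}
We choose a window for each outlier as in a Whitney decomposition. Put $\beta=\theta_0/(40n2^n)$. Let $\Omega$ be the union of all integer intervals $J$ with $|S\cap J|>\beta|J|$, and let $r_i=\operatorname{dist}(i,\ZZ\setminus\Omega)$. Each $j\in S$ has $r_j\ge1/\beta-1\ge2n$. For such $j$, set
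\[
\ell_j=\lfloor r_j/(2n)\rfloor\ge r_j/(4n),\qquad I_j=[j-n\ell_j,j].
\]
If $i\in I_j$, then $|i-j|\le r_j/2\le r_i\le3r_j/2$. The interval $[i-r_i,i+r_i]$ is not contained in $\Omega$, so it holds at most $3\beta r_i$ points of $S$. Therefore
\[
\sum_{j\in S:\ i\in I_j}\frac1{r_j}\le5\beta\qquad\text{for every }i.
\]
Sum Lemma~\ref{lem:filter} over $j\in S$ with $\ell=\ell_j$, and apply Cauchy--Schwarz:
\[
\|x_S\|_1\le20n2^n\beta\|x\|_1+C\Big(\sum_{j\in S}r_j^{2m}\Big)^{1/2}\Big(\sum_{j\in S}\frac{\|w_{I_j}\|^2}{r_j}\Big)^{1/2}.
\]
The last factor is at most $\|w\|$. Hence $\gamma_u(S,\theta_0)^2\le C\sum_{j\in S}r_j^{2m}$ for all $u$.

Let $J$ be the maximal interval of $\Omega$ containing $j$, so that $r_j\le|J|$. A minimal cover of $J$ by the intervals defining $\Omega$ has overlap at most two, so $|S\cap J|>\beta|J|/2$. Thus $r_j^{2m}\le T_j$, where $T_j$ is the sum of $|J'|^{2m}$ over all intervals $J'\ni j$ in which $S_\infty$ has density above $\beta/2$. The sequence $(T_j)$ is stationary and ergodic, and a union bound gives
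\[
\mathbb E\,T_j\le\sum_{s\ge1}s^{2m+1}(2\epsilon^{\beta/2})^s\longrightarrow0\qquad\text{as }\epsilon\to0.
\]
Almost surely, $|S|/N\to\epsilon$ and $N^{-1}\sum_{j=1}^NT_j\to\mathbb E\,T_1$. For small $\epsilon$, Theorem~\ref{thm:sets}(a) applies for all large $N$.
\end{proof}

\subsection{The Helmholtz equation}

Consider a complex wavefield observed on the whole periodic grid $(\ZZ/L\ZZ)^d$, with $d\ge2$. Thus $N=L^d$ and $H=\mathrm I$. With $\Delta$ the nearest-neighbor Laplacian, let
\[
A_u=-\Delta-u,\qquad U=\{E+i\eta:\ E_0\le E\le E_1,\ \ \eta_0\le\eta\le1\}.
\]
The unknowns are the squared wavenumber $E$ and the attenuation $\eta$. We fix $0<E_0<E_1<2$, which corresponds to more than four grid points per wavelength. We allow any $\eta_0\in[1/L,1]$, and constants will not depend on it.

Let $V$ be the part of $U$ in a fixed disk around $u_*$ whose closure lies in the open upper half-plane. Then (A2) holds. Suppose that $\|q\|=O(\sqrt N)$, and that a fixed fraction of the entries of $z^*=A_{u_*}^{-1}q$ are bounded away from zero, as they are for a plane-wave source. The identity
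\[
(u-u_*)z^*=A_u(y-z^*)-(A_uy-q)
\]
gives (A3), by the counting argument used for the oscillator. Assumption (A1) holds for bounded $\lambda$. It holds for all $\lambda$ if $q$ is a combination of eigenvectors of $-\Delta$ whose eigenvalues stay a fixed distance from $[E_0,E_1]$.

A confined wave must have a large residual, because the surface of admissible wave vectors is curved. The next lemma quantifies this. It is a lattice form of the classical spectral cluster estimate \cite{Sogge}. We derive it from the Stein--Tomas theorem \cite[Ch.~IX, \S2]{Stein}, which states the following. If $\mu$ is a smooth positive measure on a smooth compact hypersurface in $\RR^d$ with nonvanishing Gaussian curvature, then
\begin{equation}\label{eq:ST}
\Big\|\int e^{ix\cdot\xi}f(\xi)\,d\mu(\xi)\Big\|_{L^p(\RR^d)}\le C\|f\|_{L^2(\mu)},\qquad p=\frac{2(d+1)}{d-1}.
\end{equation}
The constant is uniform over smooth compact families of such surfaces and measures.

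\begin{lemma}[Spreading of waves]\label{lem:ST}
For all $u\in U$ and all $y$, we have $\|y\|_p^2\le C\|y\|\,\|A_uy\|$.
\end{lemma}
\begin{proof}
First let $y\ne0$ be finitely supported on $\ZZ^d$. The symbol of $-\Delta$ is $\sigma(\xi)=\sum_i(2-2\cos\xi_i)$ on $[-\pi,\pi]^d$. Fix $e_0>0$ with $[E_0-e_0,E_1+e_0]\subset(0,2)$. On $\{\sigma<2\}$, the Hessian of $\sigma$ is positive definite and the gradient vanishes only at the origin. So \eqref{eq:ST} holds for the measures $d\mu_t=d(\text{area})/|\nabla\sigma|$ on $\{\sigma=t\}$, uniformly for $t$ in that interval.

The function on the left of \eqref{eq:ST} has spectrum in a fixed compact set, so it equals its convolution with a fixed Schwartz function. Its $\ell^p(\ZZ^d)$ norm therefore obeys the same bound.

Split $y=y'+y''$, where $y'$ carries the frequencies with $|\sigma-E|\le e_0$. Then
\[
\|y''\|_p^2\le\|y''\|^2\le e_0^{-1}\|y\|\,\|(\Delta+E)y\|.
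\]
For any $s>0$, the coarea formula, Minkowski's inequality, and Cauchy--Schwarz with weight $s^2+(t-E)^2$ give
\[
\|y'\|_p^2\le C\Big(\int_{E-e_0}^{E+e_0}\|\hat y\|_{L^2(\mu_t)}\,dt\Big)^2\le\frac Cs\Big(s^2\|y\|^2+\|(\Delta+E)y\|^2\Big).
\]
Choosing $s=\|(\Delta+E)y\|/\|y\|$, we conclude that $\|y\|_p^2\le C\|y\|\,\|(\Delta+E)y\|$ on $\ZZ^d$.

For $y$ on the periodic grid, apply this bound to $\chi(x/L)y(x)$, where $\chi$ is a fixed smooth compactly supported function equal to one on $[0,1]^d$. The cutoff changes by $O(1/L)$ between neighbors, so
\[
\|y\|_p^2\le C\|y\|\big(\|(\Delta+E)y\|+\|y\|/L\big).
\]
Finally, $\|A_uy\|^2=\|(\Delta+E)y\|^2+\eta^2\|y\|^2$ and $\eta\ge1/L$.
\end{proof}

\begin{theorem}[Helmholtz equation]\label{thm:helm}
The model has profile $P(k)=\min\{k^{2/(d+1)},1/\eta_0\}$. Hence, under (A1)--(A3),
\[
k^*\asymp\min\big\{N,\ (\lambda N)^{\frac{d+1}{d+5}}+\lambda N\eta_0^2\big\}\ \text{ (Huber type)},\qquad
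k^*\asymp\frac{N}{\log(2+\eta_0^{-2}/\lambda)}\ \text{ (Student)}.
\]
\end{theorem}
\begin{proof}
Since $N^{2/(d+1)}\ge L$, we have $P(N)=1/\eta_0\ge\|A_u^{-1}\|$. So (P3) holds with $\alpha=2/(d+1)$.

For (P1), let $|S|=k$ and $K=4k/\theta^2$. If $\|y\|_1\ge\sqrt K\|y\|$, then $2\|y_S\|_1\le2\sqrt k\|y\|\le\theta\|y\|_1$. Otherwise, H\"older interpolation between $\ell^1$ and $\ell^p$ gives
\[
\|y\|\le K^{1/2-1/p}\|y\|_p=K^{1/(d+1)}\|y\|_p.
\]
Lemma~\ref{lem:ST} then yields $\|y\|\le CK^{2/(d+1)}\|A_uy\|$. We also have $\|y\|\le\|A_uy\|/\eta_0$. Together these give $2\|y_S\|_1\le C_\theta\sqrt k\,P(k)\|A_uy\|$, which proves (P1).

For (P2) we use a narrow beam, as in Knapp's example in restriction theory. Write $P=P(k)\in[1,L]$. A box with sides $P,\sqrt P,\dots,\sqrt P$ has volume at most $k$. Enlarge its sides, keeping each at most $L$, until the volume equals $k$. Round them down to integers $\ell_1,\dots,\ell_d$. Take $u=E_0+i\eta_0$, choose $\xi$ with $2-2\cos\xi=E_0$, and let $h$ be the periodization of
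\[
e^{i\xi x_1}\prod_{j=1}^d\psi_{\ell_j}(x_j).
\]
This vector has at most $k$ nonzero entries, and at least $6^{-d}k$ of them have modulus one. The operator $-\Delta-E_0$ annihilates $e^{i\xi x_1}$. Thus $A_uh$ has at most $3^dk$ nonzero entries, each of size
\[
O\big(\ell_1^{-1}+\ell_2^{-2}+\dots+\ell_d^{-2}+\eta_0\big)=O(1/P).
\]
So $h$ is a packet. Finally, $\bar k=\max\{(\lambda N)^{(d+1)/(d+5)},\lambda N\eta_0^2\}$, and Theorem~\ref{thm:main} applies.
\end{proof}

For fixed $\lambda$ and $\eta_0=1/L$, the Huber estimate has $k^*\asymp N^{3/7}$ in two dimensions and $k^*\asymp N^{1/2}$ in three.

\section{Conclusions}

We determined the order of the breakdown number of the penalized estimator \eqref{eq:main} for linear dynamics and for the Helmholtz equation. There are three main findings.
\begin{enumerate}
\item When nearly undamped models are admissible and $\lambda$ is fixed, a loss of Huber type tolerates only a fractional power of $N$ outliers. The Student loss tolerates on the order of $N/\log N$.
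\item A fixed fraction of arbitrarily placed outliers is tolerated exactly when $\lambda\gtrsim\max_u\|HA(u)^{-1}\|^2$. This gives a statistical reason to use the large penalties that partial minimization makes practical \cite{ADL}, or else to impose a minimum damping on the candidates.
\item In dynamic inference, losses of Huber type tolerate a small fixed fraction of randomly placed outliers, even when $\lambda$ is fixed. Experiments with scattered contamination can therefore miss the failure entirely.
\end{enumerate}
These statements concern global minimizers. For losses of Huber type, Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that $o(N)$ outliers change $\Psi$ on $V$ by only $o(N)$. The outliers create a deeper minimum elsewhere, which a local method started near $u_*$ need not find. We have not optimized the constants, and Theorem~\ref{thm:random} does not certify the particular level of $10\%$ used in \cite{ADL}. The breakdown number for wavefields observed only on a boundary remains to be determined.

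\end{document}
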